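# Tight Bounds on Extended Formulations for Learning Importance of Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of ranking $n$ preferences by importance so that the ranked Pareto rule decides as many examples as possible. We determine, up to a subexponential factor, the size of the smallest exact linear program for this problem in which the examples enter only through the objective. The size is $3^{n-o(n)}$ in general, $2^{n-o(n)}$ for strict examples and rankings without ties, and $3^{n-o(n)}$ for strict examples and at most three ranks. The lower bounds use no complexity assumption, and they hold even when every example involves just two preferences. It follows that the weak order polytope has extension complexity $3^{n-o(n)}$ and the linear ordering polytope has extension complexity $2^{n-o(n)}$. For examples involving two preferences, we also give an algorithm that runs in time $2.69^n$ up to polynomial factors, and so is exponentially faster than writing down any such program. The bounds $3^{n-o(n)}$ and $2.69^n$ carry over to learning vote weights, for a suitable profile with $n$ candidates under every non-trivial positional scoring rule.

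## 1 Introduction

A traveler comparing two flights may look at the fare, the duration and the departure time. If she consistently takes the cheaper flight even when it is longer, we learn that the fare matters more to her than the duration. If she cannot choose between a cheap flight and a short one, we learn that the two criteria are equally important. Her answers will rarely all fit one ranking of the criteria, so we want a ranking that fits as many as possible.

Zhu and Truszczynski [21] formalized this task for the ranked Pareto rule and for weighted positional scoring rules. They showed that fitting all examples, when possible, takes polynomial time, and that fitting the largest number is NP-hard. They left exact optimization methods for future study. For lexicographic models, which have no ties in importance, the problem is also NP-hard [16], and dynamic programming solves it in about $2^n$ steps for $n$ criteria [20, 14]. With ties, the same method takes about $3^n$ steps.

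Our goal is to find out how far these bounds can be improved. Such questions are usually addressed through the exponential time hypothesis and its strong form, but refutations of these have recently been announced (see [11]). We therefore prove unconditional bounds for a class of methods. The class consists of linear programs whose constraints are fixed before the examples are seen [19, 4, 3]. It includes dynamic programs that use only addition and maximization [13]. It does not include integer programs, or linear programs whose constraints depend on the examples.

When each example involves two preferences, learning ranks amounts to optimizing over the *weak order polytope*. The same optimization underlies rank aggregation with ties [1]. If all these examples are strict, we obtain the *linear ordering polytope* instead. Davis-Stober et al. [6] represented these polytopes as projections of flow polytopes with about $3^n$ and $2^n$ inequalities, respectively. The largest earlier lower bound we know of for either is $1.5^{\lfloor n/2\rfloor}$, or about $1.22^n$. It combines Maksimenko's embedding of the correlation polytope in the linear ordering polytope [12] with the $1.5^n$ bound of Kaibel and Weltge [10], who sharpened a result of Fiorini et al. [7].

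We show that the bases 3 and 2 are both optimal. We also show that allowing only three ranks raises the base for strict examples from 2 to 3. As in [7, 10], we bound the number of rectangles needed to cover a matrix of squared affine forms. The new ingredient is a counting argument for forms with large, vector-valued coefficients, which loses only a subexponential factor. It also gives the bound $2^{n-o(n)}$ for the correlation polytope. Finally, we show that the restriction on methods matters: when examples involve two preferences, fast matrix multiplication brings the base below 3.

## 2 Preliminaries

We use the model of [21]. A *profile* $P$ consists of $n$ *preferences*, each a total preorder on a set of outcomes. A *ranking* is a function $r:P\to\{1,\dots,n\}$, with lower ranks meaning greater importance. An *example* is a triple $e=\langle a,b,R\rangle$, where $a,b$ are outcomes and $R$ is $\succ$ (strict), $|$ (incomparability) or $\approx$ (equivalence).

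Let $P^+(e)$ be the set of preferences that strictly prefer $a$ to $b$, and $P^-(e)$ the set of those that strictly prefer $b$ to $a$. Put $\min\varnothing=\infty$. Under the ranked Pareto rule, $r$ *decides*

1. a strict example $e$ if $\min r(P^+(e))<\min r(P^-(e))$, and
2. an incomparability example $e$ if $\min r(P^+(e))=\min r(P^-(e))<\infty$.

An equivalence example is decided by all rankings or by none, so we ignore such examples until Section 4. An *instance* is a profile with a multiset $E$ of examples. Repetitions can be removed by copying outcomes. We write $val_E(r)$ for the number of examples that $r$ decides.

An example $e$ is *simple* if $|P^+(e)|=|P^-(e)|=1$. A simple strict example requires $r(p)<r(p')$, and a simple incomparability example requires $r(p)=r(p')$. All these requirements arise in one fixed profile, in which each preference $p$ puts its own outcome $o_p$ first and ties all others.

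For instance, in that profile the examples
$$\langle o_1,o_2,\succ\rangle,\qquad \langle o_2,o_3,\succ\rangle,\qquad \langle o_1,o_3,|\rangle$$
require $r(1)<r(2)$, $r(2)<r(3)$ and $r(1)=r(3)$. Any two of them can be decided together, but not all three.

We study three optimization versions of the problem RANK-MATCH-MANY of [21].

MATCH: Maximize $val_E(r)$ over all rankings.

STRICT-MATCH: For strict examples, maximize $val_E(r)$ over rankings without ties.

STRICT-MATCH-3: For strict examples, maximize $val_E(r)$ over rankings with values in $\{1,2,3\}$.

Breaking ties never loses a strict example, so excluding ties in STRICT-MATCH does not change the optimum. The *simple* version of each problem admits only simple examples. We denote the optimum of the problem at hand by $opt(E)$.

**Definition 1.** Fix one of these problems and the number $n$. A *formulation of size $s$* consists of a polyhedron $\Lambda$ described by $s$ linear inequalities and any number of equations, a point $y_r\in\Lambda$ for each allowed ranking $r$, and an affine function $g_E$ for each allowed instance, such that
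$$g_E(y_r)=val_E(r)\qquad\text{and}\qquad \max_{y\in\Lambda}g_E(y)=opt(E).$$

This is the model of [4, 3]. We place no limit on the time needed to construct $\Lambda$ or $g_E$. The *extension complexity* of a polytope is the least number of inequalities in a polyhedron of which it is an affine image.

A *deficit* of a problem is a positive multiple of a function $r\mapsto U-val_E(r)$, where $E$ is an allowed instance and $U\ge opt(E)$. A *rectangle* of a matrix is the product of a set of rows and a set of columns. The *cover number* of a matrix is the least number of rectangles whose union is exactly the set of non-zero entries. The next fact goes back to Yannakakis [19].

**Proposition 1.** *If a problem has a formulation of size $s$, then every matrix $(D(r))$, with rows indexed by deficits $D$ and columns by allowed rankings $r$, has cover number at most $s+1$.*

*Proof.* Let $a_1(y)\ge0,\dots,a_s(y)\ge0$ be the inequalities of $\Lambda$, and put $a_0=1$. The function $U-g_E$ is non-negative on $\Lambda$. By Farkas' lemma, $D(r)=\sum_{j=0}^s\lambda_j(D)a_j(y_r)$ with all $\lambda_j(D)\ge0$. The rectangles $\{D:\lambda_j(D)>0\}\times\{r:a_j(y_r)>0\}$ form a cover. □

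We write $[p<p']$ for the function of $r$ that is 1 if $r(p)<r(p')$ and 0 otherwise, and call it a *bracket*. A *pairwise function* is a rational constant plus a rational linear combination of brackets. One such function is the indicator of a tie, $[p=p']=1-[p<p']-[p'<p]$.

**Proposition 2.** *Let $Q$ be a pairwise function.*

1. *If $Q\ge0$ on all rankings, then $Q$ is a deficit of simple* MATCH.
2. *If $Q\ge0$ on rankings without ties, then $Q$ is a deficit of simple* STRICT-MATCH.
3. *If $Q\ge0$ on rankings with values in $\{1,2,3\}$ and no bracket has a positive coefficient, then $Q$ is a deficit of simple* STRICT-MATCH-3.

*Proof.* Scale $Q$ so that its coefficients are integers. Replace each bracket $[p<p']$ that has a positive coefficient by $1-[p'<p]-[p=p']$ in case 1, and by $1-[p'<p]$ in case 2. In all three cases we obtain $Q=U-val_E$ on the allowed rankings, for an allowed instance $E$. Non-negativity gives $U\ge opt(E)$. □

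We will often use the following step. Suppose that $\Pi\ge0$ on a set $\mathcal R$ of rankings, and that $Q\ge0$ on those rankings in $\mathcal R$ where $\Pi=0$. Since $\mathcal R$ is finite, $Q+\lambda\Pi\ge0$ on all of $\mathcal R$ for a large integer $\lambda$. This function agrees with $Q$ wherever $\Pi=0$. We call this *penalizing $Q$ by $\Pi$*.

## 3 Learning Ranks by Linear Programming

### 3.1 The upper bounds

The flow formulations of [6] extend to arbitrary examples.

**Proposition 3.** MATCH, STRICT-MATCH *and* STRICT-MATCH-3 *have formulations of sizes $3^n-2^n$, $n2^{n-1}$ and $3^n$, respectively.*

*Proof.* Form an acyclic network on the subsets of $P$, with an arc from $S$ to $S\cup T$ for every non-empty $T\subseteq P\setminus S$. There are $3^n-2^n$ arcs. Paths from $\varnothing$ to $P$ correspond to ordered partitions of $P$ into ranks.

The gain of an arc counts those examples $e$ for which $S$ avoids $P^+(e)\cup P^-(e)$ and either

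- $e$ is strict and $T$ meets $P^+(e)$ but not $P^-(e)$, or
- $e$ is an incomparability example and $T$ meets both sets.

The path of a ranking $r$ has total gain $val_E(r)$. The polytope of unit flows is the convex hull of the paths and has one inequality per arc, so it is a formulation of MATCH.

For STRICT-MATCH, keep only the arcs with $|T|=1$. For STRICT-MATCH-3, use one non-negative variable per ranking, with sum 1. □

### 3.2 The covering problem

All our lower bounds come from one estimate of cover numbers. Let $\Omega$ be a set of $q\ge2$ integers. A *cube* is a set $I\subseteq\{1,\dots,N\}$ together with elements $\alpha_i<\beta_i$ of $\Omega$ for each $i\in I$. Its *dimension* is $|I|$. A set $Z\subseteq\Omega^N$ *shatters* the cube if every element of $\prod_{i\in I}\{\alpha_i,\beta_i\}$ is the restriction of an element of $Z$.

We need a known form of the Sauer–Shelah lemma (see [15, 9]), and include its short proof.

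**Proposition 4.** *Every set $Z\subseteq\Omega^N$ shatters at least $|Z|$ cubes.*

*Proof.* The claim is clear for $N=0$. For $N>0$, split $Z$ by its last coordinate into sets $Z_\alpha\subseteq\Omega^{N-1}$. Suppose that a cube is shattered by exactly $j\ge1$ of these sets. Then $Z$ shatters this cube and $\binom j2$ of its extensions to the last coordinate. Since $1+\binom j2\ge j$, the claim follows by induction. □

Consider maps $\varphi_1,\dots,\varphi_N:\Omega\to\mathbb Z^h$. We call them *$\gamma$-spread* if, for every proper linear subspace $H$ of $\mathbb R^h$, at most $\gamma N$ indices $i$ satisfy $\varphi_i(\beta)-\varphi_i(\alpha)\in H$ for some $\alpha\ne\beta$. For $c\in\mathbb Z^N$ and $x\in\Omega^N$, we define
$$L_c(x)=\sum_{i=1}^N c_i\varphi_i(x_i).$$

**Theorem 1.** *For every $q\ge2$ and $\varepsilon>0$, there is $\gamma>0$ with the following property. Fix $h\ge1$ and a finite set $V\subseteq\mathbb Z^h$, and let $N$ be large enough in terms of $q,\varepsilon,h$ and $V$. Let $\varphi_1,\dots,\varphi_N:\Omega\to V$ be $\gamma$-spread, and let $X\subseteq\Omega^N$. Suppose that a matrix has rows $(c,d)\in\mathbb Z^N\times\mathbb Z^h$, columns $x\in X$, and zero entries exactly where $L_c(x)=d$. Then its cover number is at least $2^{-\varepsilon N}|X|$.*

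*Proof.* We mark some of the non-zero entries and show that a rectangle without zeros contains few marked entries.

*Constants.* Choose $\gamma\in(0,1/6)$ so that, for all $N$,
$$\sum_{j\le3\gamma N}\binom Nj q^{2j}\le2^{\varepsilon N/2}.\tag{1}$$
The entropy bound on binomial sums provides such a $\gamma$, depending only on $q$ and $\varepsilon$. Choose an integer $B$ with $B^\gamma\ge2q^3$.

Only finitely many bases of $\mathbb R^h$ consist of vectors $v-u$ with $u,v\in V$, and these vectors are integral. Hence, there is a non-zero $t\in\mathbb Z^h$ whose coordinates in every such basis are integer multiples of $B!$. Let $C\ge1$ be an integer bounding the absolute values of these coordinates. None of $B,t,C$ depends on $N$.

*Marked entries.* Mark the entry in row $(c,d)$ and column $x$ if
$$c\in\{1,\dots,B\}^N\qquad\text{and}\qquad d=L_c(x)+t.$$
There are $B^N|X|$ marked entries, and they are non-zero because $t\neq0$. Only $O(N^h)$ values of $d$ occur in them.

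Fix a rectangle without zeros. For each of its rows $(c,d)$, let $Z(c,d)$ be the set of its columns that are marked in that row. Call the row *heavy* if $|Z(c,d)|>2^{\varepsilon N/2}$. The rows that are not heavy contribute at most $O(N^h)B^N2^{\varepsilon N/2}$ marked entries.

*Signatures of heavy rows.* By (1) and Proposition 4, for each heavy row we can choose a cube of dimension greater than $3\gamma N$ that is shattered by $Z(c,d)$. Split its index set $I$ into *parts*
$$I_{u,v}=\{i\in I:\varphi_i(\alpha_i)=u,\ \varphi_i(\beta_i)=v\},\qquad u,v\in V.$$
The *signature* of the row consists of $d$, the chosen cube, the values $c_i$ for $i\notin I$, and the sum of the values $c_i$ over each part. There are at most $q^{2N}$ cubes, so the number of signatures is at most
$$N^{O(1)}q^{2N}B^{(1-3\gamma)N}.\tag{2}$$

We claim that if heavy rows $(c,d)$ and $(c',d)$ have the same signature, then $c$ and $c'$ differ in at most $2\gamma N$ positions.

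Put $\delta=c'-c$. This vector vanishes outside $I$, sums to zero on each part, and has entries of absolute value at most $B-1$. Call a part *active* if $\delta$ has at least $B^2C$ non-zero entries in it. Within a part, the number of entries of one sign is at most $B-1$ times the number of entries of the other sign. An active part therefore has at least $BC$ entries of each sign. In particular, some positive value and some negative value each occur in it at least $C$ times.

Suppose that the vectors $v-u$ of the active parts $I_{u,v}$ span $\mathbb R^h$. Choose a basis $v_1-u_1,\dots,v_h-u_h$ among them and write
$$t=\sum_{j=1}^h m_j(v_j-u_j).$$
Each $m_j$ is a multiple of $B!$ with $|m_j|\le C$.

If $m_j\ne0$, take a value $b$ of the same sign as $m_j$ that $\delta$ takes at least $C$ times in $I_{u_j,v_j}$. Then $m_j/b$ is a positive integer not exceeding $C$, and we let $J_j$ consist of $m_j/b$ of these positions. If $m_j=0$, we let $J_j=\varnothing$. In both cases, $\sum_{i\in J_j}\delta_i=m_j$.

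By shattering, some $x\in Z(c,d)$ has $x_i=\beta_i$ on $J_1\cup\dots\cup J_h$ and $x_i=\alpha_i$ on the rest of $I$. For this $x$,
$$L_\delta(x)=\sum_{u,v}\Big(\sum_{i\in I_{u,v}}\delta_i\Big)u+\sum_{j=1}^h m_j(v_j-u_j)=t.$$
Thus, $L_{c'}(x)=L_c(x)+t=d$. The rectangle has a zero in row $(c',d)$ and column $x$, a contradiction.

It follows that the vectors of the active parts lie in a proper subspace. As the maps are $\gamma$-spread, the active parts contain at most $\gamma N$ indices in total. Hence, $\delta$ has at most $\gamma N+|V|^2B^2C$ non-zero entries. For large $N$, this is at most $2\gamma N$, which proves the claim.

*Counting.* By the claim, at most $2^NB^{2\gamma N}$ heavy rows share a signature. Each has at most $q^N$ marked entries. By (2), the heavy rows contribute at most
$$N^{O(1)}B^N\big(2q^3/B^\gamma\big)^N\le N^{O(1)}B^N$$
marked entries. For large $N$, the rectangle therefore contains at most $B^N2^{\varepsilon N}$ of the $B^N|X|$ marked entries, and the theorem follows. □

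### 3.3 The general problem

To apply Theorem 1, we need pairwise functions that vanish exactly when $L_c(x)=d$. With three ranks, comparing two ranks reveals the borrow in their subtraction modulo 3. This lets us represent ranks by cube roots of unity, an encoding familiar from work on MAX-3-CUT [8].

**Theorem 2.** *Every formulation of simple* MATCH *has size at least $3^{n-o(n)}$.*

*Proof.* Fix $\varepsilon>0$, and take $\gamma$ from Theorem 1 with $\Omega=\{1,2,3\}$. Let $N=n-3$, and name the preferences $1,\dots,N,z_1,z_2,z_3$.

Call a ranking *normal* if $r(z_1)<r(z_2)<r(z_3)$ and each $i\le N$ is tied with one of $z_1,z_2,z_3$. A normal ranking defines $x\in\Omega^N$ by $r(i)=r(z_{x_i})$, and every $x$ arises in this way.

On normal rankings, every rational-valued function of $x_i$ is an affine function of $[z_1<i]$ and $[z_2<i]$. In particular, $x_i=1+[z_1<i]+[z_2<i]$. Moreover,
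$$(x_i-x_j)\bmod3=x_i-x_j+3[i<j],$$
$$(x_j-x_i)\bmod3=x_j-x_i+3[j<i].$$
The two left-hand sides form one of the pairs $(0,0)$, $(1,2)$, $(2,1)$, which are affinely independent. Thus, every rational-valued function of $(x_i-x_j)\bmod3$ agrees with a pairwise function on normal rankings.

Let $\zeta=(-1+\sqrt{-3})/2$. Using the basis $1,\zeta$, we identify $\mathbb Z[\zeta]$ with $\mathbb Z^2$ and $\mathbb C$ with $\mathbb R^2$. Let $M=\lceil2/\gamma\rceil$. Choose $u_1,\dots,u_N$ by cycling through $1+\zeta,\,2+\zeta,\dots,M+\zeta$, and put
$$\varphi_i(\alpha)=u_i\zeta^\alpha.$$
These maps take values in a finite set independent of $N$.

Every non-zero difference $\zeta^\beta-\zeta^\alpha$ has argument $\pi/6$ modulo $\pi/3$. The $M$ multipliers have distinct arguments in $(0,\pi/3]$. Hence, a line through the origin contains differences $\varphi_i(\beta)-\varphi_i(\alpha)$, with $\alpha\neq\beta$, for at most one multiplier. Each multiplier is used at most $\lceil N/M\rceil$ times, so the maps are $\gamma$-spread for large $N$.

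For $c\in\mathbb Z^N$ and $d\in\mathbb Z[\zeta]$, we have
$$|L_c(x)-d|^2=|d|^2+\sum_i|c_iu_i|^2-\sum_i2\,\mathrm{Re}\big(c_iu_i\bar d\,\zeta^{x_i}\big)+\sum_{i<j}2\,\mathrm{Re}\big(c_ic_ju_i\bar u_j\zeta^{x_i-x_j}\big).$$
Every term is an integer. Each non-constant term depends on a single $x_i$ or on a single difference $x_i-x_j$ modulo 3. Therefore, some pairwise function $Q_{c,d}$ equals $|L_c(x)-d|^2$ on normal rankings.

It remains to make this function non-negative on the other rankings. Put
$$\Pi_1=2-[z_1<z_2]-[z_2<z_3],\qquad \Pi_2=\sum_{i=1}^N\Big(1-\sum_{l=1}^3[i=z_l]\Big).$$
The function $\Pi_1$ is always non-negative. On the rankings with $\Pi_1=0$, the function $\Pi_2$ is non-negative and vanishes exactly on the normal ones. We penalize $Q_{c,d}$ by $\Pi_2$ on this set, and then by $\Pi_1$ on the set of all rankings.

By Proposition 2, the result is a deficit. On a normal ranking it vanishes exactly when $L_c(x)=d$. Choose one normal ranking for each $x\in\Omega^N$. By Proposition 1 and Theorem 1, the size $s$ of any formulation satisfies $s+1\ge2^{-\varepsilon N}3^N$ for large $n$. Since $\varepsilon$ was arbitrary, the theorem follows. □

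The theorem also limits dynamic programming. A *$(\max,+)$-circuit* for simple MATCH has as inputs the constant 0 and the multiplicities of the $O(n^2)$ kinds of simple examples. Each gate takes the maximum or the sum of two earlier values, and the last gate must output $opt(E)$. The longest-path recurrence for the network of Proposition 3 gives such a circuit with $O(n^23^n)$ gates.

**Corollary 1.** *Every $(\max,+)$-circuit for simple* MATCH *has at least $3^{n-o(n)}$ gates.*

*Proof.* We use the translation of Martin, Rardin and Campbell [13]. Place a non-negative variable on each wire. The *load* of the last gate is 1, and the load of any other node is the sum of the variables on its outgoing wires. At a maximum gate, require the two incoming variables to add up to the load. At a sum gate, require each of them to equal the load. For each kind $e$ of example, add a variable $y_e$ bounded from above by the load of input $e$.

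Fix multiplicities $m_e\ge0$. At each gate, the load times the gate's value is at least the sum, over the incoming wires, of the wire's variable times the value it carries. Summing over all gates gives $\sum_e m_ey_e\le opt(E)$. Equality is attained when every maximum gate assigns its whole load to a largest argument and each $y_e$ equals its bound.

The projection onto the variables $y_e$ is a downward closed rational polyhedron. It is therefore defined by inequalities $\sum_e m_ey_e\le U$ with non-negative integers $m_e$, and we have just seen that each has $U\ge opt(E)$. Hence, for every ranking, the projection contains the indicator vector of the kinds of examples that the ranking decides. A circuit with $k$ gates thus gives a formulation of size $2k+O(n^2)$, and Theorem 2 applies. □

### 3.4 The strict problems

Without ties, we let each preference encode one bit by choosing between two intervals of the ranking. Further preferences are needed to delimit the intervals. To keep their number small, a whole group of preferences must share the same two intervals. Brackets then give us products of bits only across different groups. We remove the need for the other products by giving the members of each group orthogonal vectors.

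**Theorem 3.** *Every formulation of simple* STRICT-MATCH *has size at least $2^{n-o(n)}$.*

*Proof.* Fix $\varepsilon>0$ and an integer $h\ge2$, and take $\gamma$ from Theorem 1 with $\Omega=\{0,1\}$. Let $k=\lfloor(n-1)/(h+2)\rfloor$ and $N=hk$. We use preferences $1,\dots,N$, divided into $k$ groups of size $h$, and preferences $z_0,\dots,z_{2k}$. Any remaining preferences appear in no bracket. All rankings in this proof are without ties.

Put
$$\Pi_1=\sum_{l=1}^{2k}\big(1-[z_{l-1}<z_l]\big),\qquad \sigma_l(i)=[z_{l-1}<i]-[z_l<i].$$
When $\Pi_1=0$, the function $\sigma_l(i)$ indicates that $i$ lies between $z_{l-1}$ and $z_l$. Let $g(i)\in\{1,\dots,k\}$ be the group of $i$, and put
$$\Pi_2=\sum_{i=1}^N\big(1-\sigma_{g(i)}(i)-\sigma_{k+g(i)}(i)\big).$$
We have $\Pi_1\ge0$ always, and $\Pi_2\ge0$ whenever $\Pi_1=0$.

Call a ranking *normal* if $\Pi_1=\Pi_2=0$. A normal ranking defines $x\in\{0,1\}^N$ by $x_i=\sigma_{k+g(i)}(i)$, and every $x$ arises. If $g(i)<g(j)$, then $j$ precedes $i$ exactly when $i$ is in its later interval and $j$ is in its earlier one. Thus, on normal rankings,
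$$x_ix_j=x_i-[j<i]\qquad\text{whenever }g(i)<g(j).\tag{3}$$

We now choose the vectors. Let $K=\lceil4/\gamma\rceil$, and let $\mathbf e_1,\dots,\mathbf e_h$ be the standard basis of $\mathbb R^h$. For $a\in\{1,\dots,K\}^h$, define
$$w_l(a)=\|a\|^2\mathbf e_l-2a_la,\qquad l=1,\dots,h.$$
These integer vectors are pairwise orthogonal, being the columns of a scaled reflection matrix. Assign points $a$ to the groups by cycling through $\{1,\dots,K\}^h$. If $i$ is the $l$th member of a group with point $a$, put $u_i=w_l(a)$ and $\varphi_i(\alpha)=\alpha u_i$. These maps take values in a finite set independent of $N$.

To check that they are spread, fix a non-zero $\nu\in\mathbb R^h$ and an index $l$. Then
$$\langle\nu,w_l(a)\rangle=\nu_l\|a\|^2-2a_l\langle\nu,a\rangle$$
is a non-zero quadratic polynomial in $a$. Indeed, if $\nu_l\ne0$, it contains $\nu_la_j^2$ for each $j\ne l$. If $\nu_l=0$, it is a product of two non-zero linear forms.

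A non-zero polynomial of degree 2 vanishes on at most a $2/K$ fraction of $\{1,\dots,K\}^h$ [17]. For $k\ge K^h$, each point is assigned to at most $2k/K^h$ groups. So at most $4N/K\le\gamma N$ of the vectors $u_i$ are orthogonal to $\nu$, and the maps are $\gamma$-spread.

Finally, expand $\|L_c(x)-d\|^2$. Products $x_ix_j$ of distinct members of one group have coefficient zero, by orthogonality. Products across groups are given by (3), and $x_i^2=x_i$. Hence, this function agrees with a pairwise function on normal rankings.

Penalizing by $\Pi_2$ and then by $\Pi_1$ yields a deficit, by Proposition 2. Proposition 1 and Theorem 1 show that the size $s$ of any formulation satisfies $s+1\ge2^{(1-\varepsilon)N}$ for large $n$. Since $N/n\to h/(h+2)$, and $\varepsilon$ and $h$ were arbitrary, the theorem follows. □

Limiting the number of ranks shrinks the set of rankings. Nevertheless, it makes the formulations exponentially larger.

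**Theorem 4.** *Every formulation of simple* STRICT-MATCH-3 *has size at least $3^{n-o(n)}$.*

*Proof.* Let $N$ be the largest multiple of 3 not exceeding $n-3$. We use the notation from the proof of Theorem 2 and ignore any remaining preferences. With only three ranks available, $\Pi_1=0$ already implies that a ranking is normal.

The function $Q_{c,d}$ uses only the brackets $[i<j]$, $[z_1<i]$ and $[z_2<i]$, where $i,j\le N$. We must remove their positive coefficients. If $[z_l<i]$ has one, we replace it by $1-[i<z_{l+1}]$, which is equal to it on normal rankings. Next, consider
$$\Psi=N^2/3-\sum_{i\ne j}[i<j].$$
If the three ranks contain $N_1,N_2,N_3$ of the preferences $1,\dots,N$, the sum equals $N_1N_2+N_1N_3+N_2N_3$. So $\Psi\ge0$, with equality exactly when $N_1=N_2=N_3$.

Adding a large multiple of $\Psi$ makes the coefficients of all brackets $[i<j]$ negative. We then penalize by $\Pi_1$, which introduces no positive bracket coefficient. By Proposition 2, the result is a deficit.

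Let $X$ consist of the vectors in $\{1,2,3\}^N$ that take each value $N/3$ times. On normal rankings with $x\in X$, the deficit equals $|L_c(x)-d|^2$. Since $|X|\ge3^N/(N+1)^2$, Proposition 1 and Theorem 1 complete the proof. □

We can restate the first two lower bounds in polyhedral terms. The *weak order polytope* is the convex hull of the vectors $([p<p'])_{p\ne p'}$ of all rankings. The *linear ordering polytope* is the convex hull of these vectors for rankings without ties. The *correlation polytope* is the convex hull of the matrices $xx^{\mathsf T}$ with $x\in\{0,1\}^n$.

**Corollary 2.** *The weak order polytope has extension complexity $3^{n-o(n)}$. The linear ordering polytope and the correlation polytope have extension complexity $2^{n-o(n)}$.*

*Proof.* A polyhedron mapping affinely onto one of the first two polytopes is a formulation of simple MATCH or simple STRICT-MATCH, respectively. Theorems 2 and 3 give the lower bounds. The flow polytopes of Proposition 3 map onto these polytopes and give the upper bounds.

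The correlation polytope has $2^n$ vertices, which gives its upper bound. Each function $(\langle c,x\rangle-d)^2$ is non-negative and affine in $xx^{\mathsf T}$. The lower bound follows from the argument of Proposition 1, together with Theorem 1 for $\Omega=\{0,1\}$, $h=1$ and $\varphi_i(\alpha)=\alpha$. □

### 3.5 An algorithm for simple examples

The bound of Theorem 2 does not extend to the running time of arbitrary algorithms. To show this, we apply Williams' method for binary constraints [18] within each step of a dynamic program.

**Theorem 5.** *Simple* MATCH *can be solved in time $2.69^n$ times a polynomial in the input size.*

*Proof.* Let $m=|E|$. For disjoint $S,T\subseteq P$, let $gain(S,T)$ count the requirements $r(p)<r(p')$ with $p\in S$ and $p'\in T$, together with the requirements $r(p)=r(p')$ with $p,p'\in T$. Let $f_j(U)$ be the largest number of requirements within $U\subseteq P$ that can be met using at most $j$ ranks. Then
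$$f_1(U)=gain(\varnothing,U),\qquad f_j(U)=\max_{S\subseteq U}\big(f_{j-1}(S)+gain(S,U\setminus S)\big),$$
and $opt(E)=f_n(P)$. It suffices to compute the table $f_j$ from $f_{j-1}$ within the stated time. An optimal ranking can then be recovered by backtracking.

Write $T=U\setminus S$. Split $P$ into sets $P_1,P_2,P_3$ of sizes $n_1,n_1,n_3$, where $n_1=\lfloor0.418n\rfloor$ and so $n_3\ge0.164n$. Enumerate all choices of the two sets $P_1\setminus U$ and $P_2\cap S$. For each choice, three independent decisions remain:

- $\sigma$, which places each remaining element of $P_1$ in $S$ or in $T$;
- $\tau$, which places each remaining element of $P_2$ in $T$ or outside $U$;
- $\rho$, which places each element of $P_3$ in $S$, in $T$ or outside $U$.

The set $S$ does not depend on $\tau$, and the set $U$ does not depend on $\sigma$. Each requirement involves only two preferences. Therefore,
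$$f_{j-1}(S)+gain(S,T)=A_1(\tau,\sigma)+A_2(\sigma,\rho)+A_3(\tau,\rho)$$
for matrices whose entries lie in $\{0,\dots,2m\}$ and can each be computed in polynomial time from the table $f_{j-1}$. The $(\max,+)$-product of $A_1$ and $A_2$ maximizes over $\sigma$. Adding $A_3$ gives, for each pair $(\tau,\rho)$, a candidate value for the corresponding entry $f_j(U)$. We keep the largest candidate for each $U$.

Let $a,b,c$ be the numbers of choices of $\sigma,\tau,\rho$. Replacing each entry $v$ by $(a+1)^v$ reduces the $(\max,+)$-product to an ordinary product of matrices with integers of polynomial length [2]. Two $\ell\times\ell$ matrices can be multiplied in $O(\ell^{2.376})$ operations [5]. Using square blocks of side $\min(a,b,c)$, the cost is, up to polynomial factors, at most
$$abc\,\big(a^{-0.624}+b^{-0.624}+c^{-0.624}\big).$$
This also bounds the cost of forming the matrices and updating the table.

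We have $c=3^{n_3}$. Summing over the choices of $P_1\setminus U$ gives
$$\sum a=3^{n_1},\qquad \sum a^{0.376}=(1+2^{0.376})^{n_1}\le2.298^{n_1},$$
and the same holds for $b$. Up to polynomial factors, the total cost is at most
$$3^n\big(2\,(2.298/3)^{n_1}+3^{-0.624n_3}\big)=O(2.69^n).\qquad\square$$

## 4 Learning Weights by Linear Programming

In the voting setting, a profile consists of strict total orders, called *votes*, over $n$ candidates. A positional scoring rule awards $\alpha_1\ge\dots\ge\alpha_n$ points by position, and it is *non-trivial* if $\alpha_1>\alpha_n$. Non-negative weights on the votes determine the candidates' total scores, and so a total preorder. A strict or equivalence example is decided if it holds in this preorder.

For a fixed profile and rule, we define formulations as in Definition 1, with weight assignments in place of rankings. We call the profile *complete* if every total preorder of the candidates is induced by some weights. The profiles used in the NP-hardness proofs of [21] have this property.

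**Proposition 5** ([21]). *Every non-trivial positional scoring rule has a complete profile with $n(n-1)$ votes. For veto, $n$ votes suffice.*

*Proof.* For each candidate $c$, take $n-1$ votes that place $c$ last and rotate the other candidates cyclically. Give each of these votes weight $w_c$. With $A=\alpha_1+\dots+\alpha_{n-1}$ and $W=\sum_cw_c$, the score of $c$ is
$$AW-\big(A-(n-1)\alpha_n\big)w_c.$$
Since $A>(n-1)\alpha_n$, setting $w_c=r(c)$ induces the preorder of any given ranking $r$ of the candidates. Under veto, the $n-1$ rotations award identical scores, so one of them is enough. □

**Theorem 6.** *For a complete profile with $n$ candidates, the smallest formulation for maximizing the number of decided strict and equivalence examples has size $3^{n-o(n)}$. The maximum itself can be computed in time $2.69^n$ times a polynomial in the input size.*

*Proof.* Describe the induced preorder by a ranking $r$ of the candidates. A strict example requires $r(a)<r(b)$, and an equivalence example requires $r(a)=r(b)$. Examples with $a=b$ contribute a constant. The others are exactly the requirements of simple MATCH.

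Every weight assignment induces a preorder and, by completeness, every preorder is induced. Thus, the two problems have the same optima, and a formulation of either gives a formulation of the other of the same size. The claims follow from Proposition 3 and Theorems 2 and 5. □

## 5 Conclusions

We determined the exponential growth rate of exact linear formulations for learning importance, when the constraints do not depend on the examples. The base is 3 under the ranked Pareto rule, 2 for strict examples and rankings without ties, and 3 again for strict examples and three ranks. The base is also 3, in the number of candidates, for learning weights in complete voting profiles. Examples involving two preferences already force the bounds for ranks. Consequently, the known flow formulations of the weak order and linear ordering polytopes are optimal up to subexponential factors.

Several questions remain. First, the $o(n)$ terms in our lower bounds decrease slowly relative to $n$, and the flow formulations may well be optimal up to polynomial factors. Second, our proofs rely on exact zeros, so they say nothing about formulations that only approximate the optimum. Finally, Theorem 5 is limited to simple examples. We do not know whether a base below 3 is attainable when an example may involve arbitrarily many preferences.

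## References

[1] J. A. Aledo, C. Domínguez, J. de D. Jaime-Alcántara, and M. Landete. An optimization-based approach to ranking aggregation with weak order outputs. arXiv:2511.19345, 2025.

[2] N. Alon, Z. Galil, and O. Margalit. On the exponent of the all pairs shortest path problem. *J. Comput. Syst. Sci.*, 54, 1997.

[3] G. Braun, S. Pokutta, and D. Zink. Inapproximability of combinatorial problems via small LPs and SDPs. In *Proceedings of STOC*, 2015.

[4] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 63, 2016.

[5] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symb. Comput.*, 9, 1990.

[6] C. P. Davis-Stober, J.-P. Doignon, S. Fiorini, F. Glineur, and M. Regenwetter. Extended formulations for order polytopes through network flows. *J. Math. Psychol.*, 87, 2018.

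[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62, 2015.

[8] M. X. Goemans and D. P. Williamson. Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming. *J. Comput. Syst. Sci.*, 68, 2004.

[9] D. Haussler and P. M. Long. A generalization of Sauer's lemma. *J. Combin. Theory Ser. A*, 71, 1995.

[10] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.*, 53, 2015.

[11] M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[12] A. N. Maksimenko. Boolean quadric polytopes are faces of linear ordering polytopes. *Siberian Electronic Mathematical Reports*, 14, 2017.

[13] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38, 1990.

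[14] A. Moussa and X. Liu. Learning optimal and near-optimal lexicographic preference lists. arXiv:1909.09072, 2019.

[15] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4, 1989.

[16] M. Schmitt and L. Martignon. On the complexity of learning lexicographic strategies. *J. Mach. Learn. Res.*, 7:55–83, 2006.

[17] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 27, 1980.

[18] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 348, 2005.

[19] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43, 1991.

[20] M. Yee, E. Dahan, J. R. Hauser, and J. Orlin. Greedoid-based noncompensatory inference. *Marketing Science*, 26, 2007.

[21] Y. Zhu and M. Truszczynski. Learning importance of preferences. In *GCAI 2016*, volume 41 of *EPiC Series in Computing*, pages 81–94, 2016.
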